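# THE EXACT ORDER OF MOMENT BOUNDS FOR GENERALIZED EMPIRICAL PROCESSES UNDER STRONG MIXING

Claude

*Autonomous unpublished manuscript*

Let $U_N$ be the generalized empirical process formed from arbitrary constants and from uniform rv's whose strong-mixing coefficients are bounded by a prescribed sequence $\alpha$. For every $\alpha$ and every $p\ge3$, the largest possible $L^p$ norm of $\sup_t|U_N(t)|$ is determined within absolute constant factors. The same is done for weighted sums of centered rv's bounded by one. The upper bounds need no stationarity, while the lower bounds come from strictly stationary sequences. It follows that the fourth moment inequality of Mehra and Rao holds, with a constant depending only on $\alpha$, precisely when $\alpha(n)=O(n^{-2})$. For a geometric rate the best bound has order $(p\log p)^{1/2}$, and there is a stationary sequence mixing at that rate whose first $N$ terms all fall below their median with probability at least $\exp(-KN/\log N)$.

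*Key words and phrases.* Generalized empirical processes, strong mixing, Khintchine inequality, lower bounds.

**1. Introduction.** Let $\{X_i\}$ be uniform $[0,1]$ rv's with strong-mixing coefficients at most $\alpha(n)$, let $C_1,\dots,C_N$ be constants, not all zero, and put
$$U_N(t)=\Big(\sum_1^N C_i^2\Big)^{-1/2}\sum_1^N C_i\,(I_{[X_i\le t]}-t),\qquad 0\le t\le1 .$$
Mehra and Rao [8] based their weak convergence theorems for $U_N$ on fourth moment inequalities valid for arbitrary constants. The first of these, their Lemma 2.3, amounts to the following: if $\{Y_i\}$ is strong mixing, centered and bounded by one, and $\sum n^2\alpha(n)<\infty$, then
$$E\Big(\sum C_iY_i\Big)^4\le K_\alpha\Big(\sum C_i^2\Big)^2. \tag{1.1}$$
We ask how far (1.1) can be improved, in the mixing rate, in the order of the moment and in the size of the constant.

The sharpest earlier results known to us concern a single sum with equal constants. Yokoyama [16] obtained $E|\sum_1^NY_i|^p=O(N^{p/2})$ for stationary sequences with $\sum n^{p/2-1}\alpha(n)<\infty$. For $p>2$, the inequalities of Shao and Yu [14] and Rio ([11], Chapter 6) reach $\alpha(n)=O(n^{-p/2})$. Merlevède, Peligrad and Rio proved Bernstein inequalities for geometric [9] and subgeometric [10] rates. In the geometric case they bound the probability of a deviation of order $N$ by $\exp(-cN/(\log N\log\log N))$. Bryc and Dembo [2] obtained large deviation principles at slightly supergeometric rates.

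For the whole process, Rio ([11], Chapter 7) proved weak convergence for stationary sequences and equal constants when $\alpha(n)=O(n^{-a})$, $a>1$; see [13] for recent work on nonstationary arrays. Gaussian tail bounds are known for $\sup_t|U_N(t)|$ under independence ([5], [7]), and for sums along geometrically ergodic Markov chains [3].

We show that for $p\ge3$ the best bound on the $L^p$ norm, both of the normalized sum in (1.1) and of $\sup_t|U_N(t)|$, lies within absolute constant factors of $\Gamma_p^{1/2}$. Here, with the normalization $\alpha(n)\le\alpha(0)=1/e$,
$$\Gamma_p=\sup_{n\ge0}\,(n+1)\alpha(n)^{2/p}+p\sum_{n:\ \alpha(n)\ge e^{-p}}\frac1{\log(1/\alpha(n))}. \tag{1.2}$$
The first term comes from one long stretch of small observations, as in the familiar renewal examples (see [4]). The second collects small contributions from many scales, and attaining it requires a different construction. That construction also shows that the factor $\log N$ in [9] cannot be removed, even for stationary absolutely regular sequences.

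Section 2 contains the notation and the inequalities behind the upper bound. The examples are constructed in Section 3. The main results and their consequences are in Section 4.

**2. Mixing inequalities.** A *rate* is a sequence $\alpha(n)\downarrow0$, $n\ge0$, with $\alpha(0)=1/e$. A random sequence *has rate* $\alpha$ if
$$|P(A\cap B)-P(A)P(B)|\le\alpha(n)$$
whenever $n\ge1$, $A$ is determined by the terms of index at most $k$, and $B$ by those of index at least $k+n$. The left side never exceeds $\frac14$, so the normalization is harmless. If $0\le\xi\le u$ and $0\le\eta\le v$ are determined by these two sets of terms, integration over level sets gives
$$|\operatorname{Cov}(\xi,\eta)|\le uv\,\alpha(n). \tag{2.1}$$

The letter $K$ denotes a generic constant, absolute unless subscripts indicate otherwise. For $x\ge1$ put
$$m(x)=\#\{n\ge0:\alpha(n)\ge e^{-x}\},\qquad H(x)=\sum_{n<m(x)}\frac1{\log(1/\alpha(n))},\qquad G(x)=1+\int_1^x\frac{m(y)}{y^2}\,dy .$$
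Then $m$ is nondecreasing and right continuous, $m(1)\ge1$, and
$$\alpha(m(x))<e^{-x}\le\alpha(n)\qquad\text{for } n<m(x). \tag{2.2}$$
For $p>2$ put
$$B_p=\sup_{n\ge0}\,(n+1)\alpha(n)^{2/p}=\sup_{x\ge1}m(x)e^{-2x/p}. \tag{2.3}$$
Thus $B_p\ge1/e$ and $\Gamma_p=B_p+pH(p)$. In proving upper bounds we assume $B_p<\infty$.

LEMMA 2.1. (i) $pH(Tp)\le e^{2T}\Gamma_p$ *for* $T\ge1$; (ii) $B_3\le3\Gamma_p/p$ *for* $p\ge3$; (iii) $\Gamma_p\le9B_p+pG(p)$.

PROOF. Part (i) follows from $pH(Tp)\le pH(p)+m(Tp)$ and (2.3). For (ii), if $x\le p$ then $m(x)e^{-2x/3}\le xe^{-2x/3}H(p)\le H(p)$. If $x>p$ then $m(x)e^{-2x/3}\le B_pe^{2-2p/3}\le3B_p/p$. Part (iii) follows from $H(p)=m(p)/p+G(p)-1$ and $m(p)\le e^2B_p$. □

In the next two lemmas, $Y_1,\dots,Y_N$ is a sequence with rate $\alpha$ of random real functions on a countable set. We write $|\cdot|$ for the supremum norm and assume $|Y_i|\le1$. Put $|c|_2=(\sum c_i^2)^{1/2}$ and
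$$S(c)=\sum c_iY_i,\qquad \kappa_p=\sup_{|c|_2\le1}\big(E|S(c)|^p\big)^{1/p}\le N^{1/2}.$$
We shall bound $\kappa_p$ by a fraction of itself plus known quantities. This is possible because the constants are arbitrary, so that $\kappa_p$ controls every subsum. The first step is in the spirit of Hoffmann-Jørgensen [6].

LEMMA 2.2. *Let $p>2$ and $0<\delta<1$. If $P(|S(c)|>Q)\le\delta^p$ whenever $|c|_2\le1$, then*
$$(1-2^{1/p-1/2}-\delta)\,\kappa_p\le2Q+6B_p^{1/2}.$$

PROOF. Given $|c|_2\le1$, choose $k$ such that $\sum_{i<k}c_i^2\le\frac12$ and $\sum_{i>k}c_i^2\le\frac12$. Let $L$ and $R$ be the norms of the two corresponding subsums. Then
$$|S(c)|\le1+(L\vee R)+(L\wedge R),\qquad \|L\vee R\|_p\le2^{1/p-1/2}\kappa_p .$$
Put $a_n=|c_{k+1}|+\dots+|c_{k+n}|$, with $c_i=0$ for $i>N$. The event $R>2\lambda$ is impossible if $\lambda\ge\sup a_n$. If $a_{n-1}\le\lambda<a_n$, it implies $|\sum_{i\ge k+n}c_iY_i|>\lambda$. If also $\lambda\ge Q$, it follows that
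$$P(L\wedge R>2\lambda)\le\delta^pP(L>2\lambda)+\alpha(n).$$
Integration gives
$$E(L\wedge R)^p\le(2Q)^p+(\delta\kappa_p)^p+2^p\sum_{n\ge1}\alpha(n)(a_n^p-a_{n-1}^p).$$
Since $\alpha(n)\le(B_p/n)^{p/2}$ and $a_n\le n^{1/2}$, the last sum is at most
$$pB_p^{p/2}\sum_n|c_{k+n}|\,a_n/n\le2pB_p^{p/2},$$
by the inequalities of Schwarz and Hardy. Hence $\|L\wedge R\|_p\le2Q+\delta\kappa_p+4B_p^{1/2}$. Finally, $1\le2B_p^{1/2}$. □

Taking $\delta$ small and $Q=\kappa_1\delta^{-p}$, we obtain
$$\kappa_p\le K_p(\kappa_1+B_p^{1/2}),\qquad p>2. \tag{2.4}$$
For real centered $Y_i$, (2.1) also gives
$$\kappa_1^2\le\kappa_2^2\le1+8\sum_{n\ge1}\min\{1,(B_p/n)^{p/2}\}\le K_pB_p . \tag{2.5}$$
The next lemma supplies the dependence on $p$ in (2.4). Its Cantor-like arrangement of gaps is adapted from [9].

LEMMA 2.3. *For $p\ge3$, $\ \kappa_p\le K(p^{1/2}\kappa_1+\Gamma_p^{1/2})$.*

PROOF. Lemma 2.2 with $\delta=1/20$ gives
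$$\kappa_p\le40Q+120B_p^{1/2}, \tag{2.6}$$
and we must find a suitable $Q$. Put $\varepsilon=12800^{-2}$ and $\theta=5/\varepsilon$, and choose $r=2^J$ with $p\le r<2p$.

Given $|c|_2\le1$, choose $0=k_0\le k_1\le\dots\le k_r=N+1$ such that the sum of $c_i^2$ over $k_{s-1}<i<k_s$ is at most $1/r$ for each $s$. If $0<s<r$ is an odd multiple of $2^{j-1}$, delete the $m(\theta2^j)$ consecutive indices beginning with $k_s$. By interchanging sums and using Lemma 2.1(i), the number $D$ of deleted indices satisfies
$$D\le r\sum_{j=1}^J2^{-j}m(\theta2^j)\le2r\theta H(\theta r)\le K\Gamma_p .$$
The deleted terms contribute at most $D^{1/2}$ to $|S(c)|$.

Let $T_s$ be the sum of the surviving terms between $k_{s-1}$ and $k_s$. Call $s$ *large* if $|T_s|>e^\theta\kappa_1r^{-1/2}$; this has probability at most $e^{-\theta}$. Divide $\{1,\dots,r\}$ into consecutive groups of $2^j$ indices. Let $w_j$ be the maximum, over these groups, of $Ee^{\theta\nu}$, where $\nu$ counts the large indices in the group.

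Then $w_0\le2$. The two halves of a group are separated by $m(\theta2^j)$ deleted terms, so (2.1) and (2.2) give $w_j\le w_{j-1}^2+1$. Thus $w_j+1\le(w_{j-1}+1)^2$, and $w_J\le3^r$. Consequently
$$P(\text{more than }\varepsilon r\text{ indices are large})\le(3e^{-5})^r\le40^{-p}.$$

Let $M$ be the maximum of $|\sum_{s\in A}T_s|$ over sets $A$ of at most $\varepsilon r$ indices. There are at most $2^r$ such sets, so $\|M\|_p\le4\varepsilon^{1/2}\kappa_p$. Hence $P(M>\kappa_p/80)\le40^{-p}$. Outside an event of probability at most $20^{-p}$ we therefore have
$$|S(c)|\le K\Gamma_p^{1/2}+e^\theta r^{1/2}\kappa_1+\kappa_p/80 .$$
Take the right side as $Q$ in (2.6) and subtract $\kappa_p/2$. □

It remains to bound $\kappa_1$ for the empirical process. The use of random signs below is taken from Rio ([11], Chapter 7).

LEMMA 2.4. *If $\{X_i\}$ is uniform with rate $\alpha$ and $p>2$, then $E\sup_t|U_N(t)|\le K_pB_p^{1/2}$.*

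PROOF. Put $a=p/2$ and $\gamma=1-1/a$. Split the indices into residue classes modulo $\lceil B_p\rceil\le4B_p$. Each class has mixing coefficients at most $n^{-a}$. By the Schwarz inequality, it suffices to prove the bound $K_p$ when $\alpha(n)\le n^{-a}$.

Write $S_c(A)=\sum c_i(I_{[X_i\in A]}-|A|)$, where $|A|$ is the length of the interval $A$. Let $\mathscr D_l$ be the partition of $(0,1]$ into right-closed intervals of length $h=2^{-l}$. Apply (2.4) and (2.5) to $\sum_A\pm S_c(A)$ and average over independent signs. This gives the first of the bounds
$$\Big\|\Big(\sum_{A\in\mathscr D_l}S_c(A)^2\Big)^{1/2}\Big\|_p\le K_p|c|_2,\qquad ES_c(A)^2\le K_ph^\gamma|c|_2^2\quad(A\in\mathscr D_l). \tag{2.7}$$
The second holds because the covariance at lag $n$ is at most $h\wedge n^{-a}$ in absolute value.

We claim that, for some $\rho=\rho(p)>0$,
$$E\max_{A\in\mathscr D_l}|S_c(A)|\le K_ph^\rho\qquad\text{if } |c|_2\le1,\quad\max|c_i|\le b_l:=h^{1-\gamma/4}. \tag{2.8}$$
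Put $\lambda=h^{\gamma/8}$, $g=\lceil h^{-1+\gamma/2}\rceil$ and $r=\lceil h^{-\gamma/16}\rceil$. Split the indices into $r$ consecutive blocks, each with $\sum c_i^2\le3/r$, and let $T_s(A)$ be the corresponding parts of $S_c(A)$. Let $F$ be the event that, for some $A\in\mathscr D_l$, two of the $|T_s(A)|$ exceed $2\lambda$.

Removing the first $g-1$ terms of a block changes its sum by at most $\lambda$. Doing so in the later block of each pair and using (2.7), we get
$$P(F)\le r^2\big(K_p\lambda^{-4}h^\gamma+h^{-1}g^{-a}\big)\le K_ph^{\gamma/4}.$$
By (2.7) and the Schwarz inequality, $F$ contributes at most $K_ph^{\gamma/8}$ to the expectation in (2.8). Off $F$, the maximum is at most $2r\lambda+\max_{s,A}|T_s(A)|$. By (2.7), this has expectation at most $4h^{\gamma/16}+K_pr^{1/p-1/2}$. This proves (2.8).

Now let $|c|_2=1$, and put
$$c_i^{(l)}=c_iI_{[|c_i|\le b_l]},\qquad e_i^{(l)}=|c_i|I_{[b_{l+1}<|c_i|\le b_l]}.$$
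For $t<1$ and $b_{l+1}<|c_i|\le b_l$, decompose $(0,t]$ into at most one interval from each of $\mathscr D_1,\dots,\mathscr D_l$ and a remainder contained in an interval of $\mathscr D_l$. This gives
$$\sup_t|S_c((0,t])|\le\sum_{l\ge0}\Big[\max_{\mathscr D_l}|S_{c^{(l)}}(A)|+\max_{\mathscr D_l}|S_{e^{(l)}}(A)|+2^{1-l}\sum_ie_i^{(l)}\Big].$$
Since $\sum_ie_i^{(l)}\le1/b_{l+1}$, (2.8) bounds the expectation by convergent geometric series. □

**3. Stationary sequences with long runs.** For a strictly stationary sequence $\xi$, let $\beta_\xi(n)$ be the total variation distance (the supremum over events) between the joint law of $(\xi_i)_{i\le0}$ and $(\xi_i)_{i\ge n}$ and the product of their laws. If $\beta_\xi(n)\le\alpha(n)$ for all $n\ge1$, then $\xi$ has rate $\alpha$. We call $\xi$ *finitely dependent* if $\beta_\xi(n)=0$ for some $n$.

We shall perturb an independent sequence by signed measures which favor long runs of ones, but which vanish when a shorter block of coordinates is summed out. Signed expansions of a related kind occur in the one-dependent examples of [1] and [15]. The main difficulty is to keep the measure positive when perturbations are placed at every position and on many scales.

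Let $J\ge1$, and let some of the levels $j=1,\dots,J$ be designated *active*. To the active levels attach integers $k_j$, strictly increasing in $j$, with $j/2\le k_j\le j-1$. Given $f_0\ge100$, define
$$f_j=2f_{j-1}-d_j,\qquad d_j=\begin{cases}f_{k_j}/8,& j\text{ active},\\0,&\text{otherwise}.\end{cases} \tag{3.1}$$
By induction, $\frac{15}8f_{j-1}\le f_j\le2f_{j-1}$. Hence, for active $j$,
$$\sum_{i\le j}d_i\le\tfrac12f_{k_j},\qquad f_{k_j}\ge40j. \tag{3.2}$$

LEMMA 3.1. *There is a strictly stationary sequence $\omega$ of zeros and ones such that $P(\omega_0=1)=2e^{-f_0}$ and*
$$P(\omega_1=\dots=\omega_{2^j}=1)\ge\tfrac12e^{-f_j},\qquad0\le j\le J, \tag{3.3}$$
$$\beta_\omega(h)\le\sum_{j\ \mathrm{active}:\ h\le2^{k_j+1}}e^{-f_j/2},\qquad h\ge1. \tag{3.4}$$

PROOF. For each finite interval $I$ of integers we define a function $Z_I$ on $\{0,1\}^I$, by induction on the length, with $Z_\emptyset=1$. There are two kinds of *tiles*. A singleton is a tile, with weight $2e^{-f_0}$ at the value 1 and $1-2e^{-f_0}$ at the value 0. Any interval $T$ of length $2^j$, with $j$ active, is a *long* tile. It is divided into consecutive *blocks* $b$ of length $2^{k_j}$, and its weight is
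$$\Delta_T=2e^{-f_j}\prod_b(\mathbf 1_b-Z_b),$$
where $\mathbf 1_b$ indicates that all coordinates in $b$ equal 1. Let $Z_I$ be the sum, over all partitions of $I$ into tiles, of the product of the weights.

Inductively, $\Delta_T$ vanishes when any one block is summed out, and $Z_I$ has total mass one. If $I$ is cut into nonempty intervals $I'$ and $I''$, then
$$Z_I=Z_{I'}Z_{I''}+\sum_TZ_{I_-}\Delta_TZ_{I_+}. \tag{3.5}$$
Here $T\subset I$ runs over the long tiles crossing the cut, and $I_-$, $I_+$ are the parts of $I$ on either side of $T$. At most $2^j$ of these tiles have length $2^j$.

*Positivity.* Write $z_I=Z_I/2$ for nonempty $I$. We prove by induction on $|I|$ that
$$z_I>0,\qquad z_I\ge z_{I'}z_{I''}\ \text{ for every cut},\qquad z_I(1,\dots,1)\ge e^{-f_j}\ \text{ if }|I|=2^j,\ j\le J. \tag{3.6}$$
This is clear for singletons. For $|I|\ge2$, fix a configuration and use (3.5) at a cut which *maximizes* $Z_{I'}Z_{I''}$. Call the maximum $\mu$; it is positive. By the induction hypothesis, the product of the $z$'s over any partition of $I$ into at least two intervals is at most $\mu/4$.

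Consider a tile $T$ of length $2^j$ in (3.5), write $k=k_j$, and expand the product defining $\Delta_T$. Let $A$ be the set of blocks at which the factor $-Z_b$ is chosen. The term with $A=\emptyset$ is nonnegative. A term with $|A|=a\ge1$ vanishes unless the configuration equals 1 on every block outside $A$, so suppose that it does.

Bisect $T$, and continue to bisect each piece which strictly contains a block of $A$. The final pieces are the blocks of $A$ and certain intervals $Q$ on which the configuration equals 1. Assign cost $f_i$ to a piece of length $2^i$. Bisecting it raises the total cost by $d_i$, and at most $a$ pieces of each length are bisected. By (3.2),
$$\sum_Q\operatorname{cost}(Q)+af_k\le f_j+af_k/2 .$$
The induction hypothesis therefore gives $e^{-f_j}\le e^{-af_k/2}\prod_Qz_Q$.

The intervals $Q$, the blocks of $A$ and the nonempty $I_\pm$ partition $I$ into at least two intervals. Hence our term in (3.5) has absolute value at most
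$$2\cdot4\cdot2^ae^{-af_k/2}\cdot\mu/4=2\mu(2e^{-f_k/2})^a .$$
There are at most $2^{ja}$ choices of $A$, and $2^{j+1}e^{-f_k/2}\le e^{-18j}$ by (3.2). All terms with $A\ne\emptyset$ thus have total absolute value at most
$$\sum_{j\ge1}2^j\cdot4\mu e^{-18j}<\mu/2 .$$
So $Z_I$ is at least $\mu/2$ plus the terms with $A=\emptyset$. This proves the first two assertions of (3.6). For active $j$, the third follows from the term $T=I$, $A=\emptyset$. For inactive $j$, it follows by cutting $I$ in half.

*Stationarity.* Each $Z_I$ is now a probability. In its marginal on a fixed interval $F$, a tiling contributes only if every block of every long tile meets $F$. The marginal therefore does not depend on $I$ once $I$ extends $2^J$ sites beyond $F$ on both sides. These marginals are consistent and translation invariant, and they define the law of $\omega$. Since a long tile has at least two blocks, $P(\omega_0=1)=2e^{-f_0}$. By (3.6), $Z_I\ge\frac14Z_{I_-}Z_FZ_{I_+}$, where $I_\pm$ now flank $F$. This gives (3.3).

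*Mixing.* Put $g=\lfloor(h-1)/2\rfloor$. Use (3.5) for a large $I$, with the cut between 0 and 1, and sum out the sites $-g<i\le g$. If $h>2^{k_j+1}$, then $g\ge2^{k_j}$. Every crossing tile of length $2^j$ then has a whole block among these sites, and its term vanishes.

What remains is a product probability plus a signed measure of $\ell^1$ norm at most
$$\sum_{j\ \mathrm{active}:\ h\le2^{k_j+1}}2^j\cdot2e^{-f_j}\cdot2^{2^{j/2}} .$$
A law within distance $\epsilon$ of some product law is within $3\epsilon$ of the product of its own marginals. Also $3\cdot2^{j+2^{j/2}}\le e^{f_j/2}$, because $f_j\ge100(15/8)^j$. Letting $I$ increase bounds $\beta_\omega(2g+1)$ by the right side of (3.4), and $2g+1\le h$. □

We next stretch time by a factor $\ell$. Repeating each term $\ell$ times would destroy stationarity, and a random phase would destroy mixing. We use instead the minima of a sliding window, a device taken from [12]. Write
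$$E_N=[X_1\le\tfrac12,\dots,X_N\le\tfrac12].$$

LEMMA 3.2. *Let $\omega$ be a strictly stationary sequence of zeros and ones with $P(\omega_0=1)=\pi\in(0,\frac12]$, and let $\ell\ge1$ be an integer. There is a strictly stationary uniform sequence $X$ such that*

(i) $\beta_X(n)\le\beta_\omega(\lfloor n/\ell\rfloor)$ *for* $n\ge2\ell-1$;

(ii) $\beta_X(n)\le\beta_\omega(1)+18\pi$ *for* $n\ge1$;

(iii) $P(E_N)\ge\frac12P(\omega_1=\dots=\omega_R=1)$ *for* $R\ge1$ *and* $N=\lceil R\ell/8\rceil$.

PROOF. Let $V_i$, $W_i$ be independent uniform rv's, independent of $\omega$. Mark the site $i$ if $V_i$ is the smallest $V$ in some window of $\ell$ consecutive sites containing $i$. Every such window contains a mark. A marked site is minimal among the $\lceil\ell/2\rceil$ sites beginning with it or among those ending with it. So each site is marked with probability at most $4/\ell$.

Let $\nu(0)=0$, and let $\nu(i)-\nu(i-1)$ be the indicator that $i$ is marked. Put $\eta_i=\omega_{\nu(i)}$. Set $X_i=\pi W_i$ if $\eta_i=1$, and $X_i=\pi+(1-\pi)W_i$ otherwise. Then $X$ is stationary and uniform, and $\beta_X\le\beta_\eta$.

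For $n\ge2\ell-1$, the marks in $(-\infty,0]$ and those in $(n,\infty)$ are independent, and $\nu(n)\ge\lfloor n/\ell\rfloor$. Given $V$, the joint law of $(\omega_u)_{u\le0}$ and $(\omega_{\nu(n)+u})_{u\ge0}$ is therefore within $\beta_\omega(\lfloor n/\ell\rfloor)$ of the product of its marginals. This product does not depend on $V$. Substituting it makes $(\eta_i)_{i\le0}$ and $(\eta_i)_{i\ge n}$ independent without changing their laws. This proves (i), for $\eta$ as well as for $X$.

The expected number of values of $\nu$ on $[1,2\ell]$ is at most 9. Replacing $\eta_1,\dots,\eta_{2\ell}$ by zeros thus changes both the joint law of past and future and the product of its marginals by at most $9\pi$. Hence (ii) follows from (i).

Finally, by Markov's inequality, with probability at least $\frac12$ there are fewer than $R$ marks in $(1,N]$. This gives (iii). □

THEOREM 3.1. *Let $\alpha$ be a rate and $x\ge1$. Each of the following is realized by some integer $N$ and some strictly stationary, finitely dependent uniform sequence with $\beta_X(n)\le\alpha(n)$ for all $n\ge1$:*

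(i) $N\ge m(x)/16$ *and* $P(E_N)\ge e^{-x}/36$;

(ii) $N\ge xG(x)/20000$ *and* $P(E_N)\ge e^{-200x}/4$.

THEOREM 3.2. *For every $a>0$ there is a strictly stationary uniform sequence with $\beta_X(n)\le e^{-1-an}$ for all $n\ge1$ and*
$$P(E_N)\ge\exp(-K_aN/\log N)\qquad\text{for all }N\ge2 .$$

PROOFS. For Theorem 3.1(i), apply Lemma 3.2 to independent $\omega_i$ with $\pi=e^{-x}/18$, $\ell=\lceil m(x)/2\rceil$ and $R=1$. Then $\beta_X(n)=0$ for $n\ge m(x)$, and $\beta_X(n)\le e^{-x}\le\alpha(n)$ for smaller $n$.

For (ii), let $x_0$ be the largest $y\in[1,x]$ with $m(y)/y\ge G(y)/30$. It exists because $y=1$ qualifies and $m$ is upper semicontinuous. On $(x_0,x)$ we have $G'/G\le1/(30y)$ almost everywhere, so
$$G(y')\le(y'/y)^{1/30}G(y),\qquad x_0\le y\le y'\le x. \tag{3.7}$$
Put $\ell=\lceil m(x_0)/2\rceil$ and $f_0=100x_0$, and write $x_j=f_j/100$. Given $x_{j-1}\le x$, let $k_j$ be the largest integer, possibly negative, such that
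$$k_j\le j-1,\qquad3\ell2^{k_j}\le m(x_{j-1}).$$
Declare $j$ active if $k_j\ge j/2$ and $k_j>k_i$ for every earlier active $i$. Define $f_j$ by (3.1), and stop at the first $J$ with $x_J>x$. Then $x_J\le2x$. Lemmas 3.1 and 3.2 produce a finitely dependent $X$ with
$$P(E_{N_j})\ge\tfrac14e^{-100x_j},\qquad N_j=\lceil\ell2^j/8\rceil,\quad j\le J. \tag{3.8}$$

We first check the mixing rate. For $n<m(x_0)$,
$$\beta_X(n)\le2e^{-50x_0}+36e^{-100x_0}\le e^{-x_0}\le\alpha(n).$$
For $n\ge m(x_0)$, use Lemma 3.2(i) and (3.4). If no level contributes, then $\beta_X(n)=0$. Otherwise let $j$ be the first that does. Then $n<3\ell2^{k_j}\le m(x_{j-1})$, and so
$$\beta_X(n)\le2e^{-50x_j}\le e^{-x_{j-1}}\le\alpha(n).$$

It remains to bound $N_J$ from below. Put
$$s_j=\ell2^j/x_j,\qquad u_j=\ell2^{k_j}/x_j,\qquad t_j=s_0+u_1+\dots+u_j .$$
The $s_j$ are nondecreasing, and for active $j$,
$$s_j-s_{j-1}=s_{j-1}x_{k_j}/(8x_j)\ge u_j/8 .$$
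If $k_j<j/2$, then $u_j\le s_0(8\sqrt2/15)^j$, and these terms sum to at most $4s_0$. Any other inactive $j$ has $k_j\le k_i$, where $i$ is the last active level before it. In that case $u_j\le(8/15)^{j-i}u_i$. Therefore
$$t_j\le5s_0+\tfrac{120}{7}(s_j-s_0)\le18s_j. \tag{3.9}$$

We claim that
$$G(x_{j-1})\le60t_j,\qquad1\le j\le J. \tag{3.10}$$
For $j=1$ this follows from the choice of $x_0$ and $\ell$. Let $j\ge2$. If $k_j<j-1$, then $m(x_{j-1})<6\ell2^{k_j}$, whence
$$G(x_{j-1})-G(x_{j-2})\le m(x_{j-1})/x_{j-1}\le12u_j .$$
If $k_j=j-1$, then $u_j=s_j/2\ge t_{j-1}/36$ by (3.9). Thus $t_j\ge2^{1/30}t_{j-1}$, while $G(x_{j-1})\le2^{1/30}G(x_{j-2})$ by (3.7). In both cases (3.10) follows by induction.

Now (3.7), (3.9) and (3.10) give $G(x)\le2G(x_{J-1})\le2160s_J$. Hence $N_J\ge s_Jx_J/8\ge xG(x)/20000$. With (3.8), this proves Theorem 3.1.

For Theorem 3.2, take $\alpha(n)=e^{-1-an}$. Then $m(y)/y$ is bounded and $G(y)\sim a^{-1}\log y$. For all large $x$ the construction therefore has the same $x_0$, $\ell$ and recursion; only $J$ changes. Let $x\to\infty$ and take a weak limit point of the laws of $\omega$ on $\{0,1\}^{\mathbb Z}$.

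The bounds (3.3) and (3.4) can be checked on cylinder sets, so they hold for the limit with $J=\infty$. Lemma 3.2 and the verification above give one sequence $X$ with $\beta_X\le\alpha$ which satisfies (3.8) for all $j$. Since $x_j\ge(15/8)^j$, (3.9) and (3.10) give
$$x_j\le1080\,\ell2^j/G(x_{j-1})\le K_a2^j/j .$$
The result follows because $P(E_N)$ is nonincreasing in $N$. □

**4. Main results: the exact order of the moments.** Let $\Gamma_p$ be given by (1.2), the value $\infty$ being allowed. Stationarity is not assumed in Theorem 4.1, and no restriction is placed on the constants.

THEOREM 4.1. *Let $\alpha$ be a rate and $p\ge3$. Let $\{X_i\}$ be uniform with rate $\alpha$, and let $\{Y_i\}$ be real and centered with rate $\alpha$ and $|Y_i|\le1$. Then, with an absolute constant $K$,*
$$\Big\|\sup_t|U_N(t)|\Big\|_p\le K\Gamma_p^{1/2},\qquad\Big\|\sum C_iY_i\Big\|_p\le K\Gamma_p^{1/2}\Big(\sum C_i^2\Big)^{1/2}.$$
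*For $2<p<3$ the same holds with $K_p$ in place of $K$.*

THEOREM 4.2. *Let $\alpha$ be a rate, $p>2$ and $C_i\equiv1$. Then, with an absolute constant $K$,*
$$\sup\|U_N(\tfrac12)\|_p\ge K^{-1}\Gamma_p^{1/2},$$
*where the supremum is over all $N$ and all strictly stationary, finitely dependent uniform sequences with $\beta_X(n)\le\alpha(n)$ for $n\ge1$.*

REMARK 4.1. Since $U_N(\frac12)$ is a normalized sum of bounded centered rv's, Theorem 4.2 shows that both bounds of Theorem 4.1 have the right order. Assuming stationarity, absolute regularity at the same rate, equal constants and $t=\frac12$, all at once, gains at most an absolute factor when $p\ge3$. We have not tried to make that factor small.

PROOFS. Define $\kappa_p$ for the real $Y_i$, or for the functions $I_{[X_i\le t]}-t$ of rational $t\in[0,1]$. For $p\ge3$, (2.5) or Lemma 2.4, followed by Lemma 2.1(ii), gives
$$\kappa_1\le KB_3^{1/2}\le K(\Gamma_p/p)^{1/2}.$$
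Lemma 2.3 now yields Theorem 4.1. For $2<p<3$, use (2.4) with $\kappa_1\le K_pB_p^{1/2}$.

For Theorem 4.2, note that $U_N(\frac12)=\frac12N^{1/2}$ on $E_N$, so
$$\|U_N(\tfrac12)\|_p^2\ge\tfrac14N\,P(E_N)^{2/p}.$$
By Theorem 3.1(i), the right side can be made at least $K^{-1}m(x)e^{-2x/p}$ for any $x\ge1$. The supremum of this over $x$ is $K^{-1}B_p$. By Theorem 3.1(ii) with $x=p$, it can also be made at least $K^{-1}pG(p)$. Lemma 2.1(iii) completes the proof. □

For fixed $p$, $\Gamma_p$ is finite exactly when $B_p$ is. This settles the question about the rate in (1.1).

COROLLARY 4.1. *Let $p>2$. Each bound of Theorem* 4.1 *holds with some finite constant depending only on $\alpha$ and $p$ if and only if $\alpha(n)=O(n^{-p/2})$. In particular, the condition $\sum n^2\alpha(n)<\infty$ for* (1.1) *can be replaced by $\alpha(n)=O(n^{-2})$, and by no weaker condition on the rate.*

Because the constants are absolute, the theorems also determine the growth in $p$. Let $M_p(\alpha)$ be the supremum of $\|\sup_t|U_N(t)|\|_p$ over all $N$, all constants and all uniform sequences with rate $\alpha$.

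COROLLARY 4.2. (i) *If $\alpha(n)=\exp(-1-an^\gamma)$ with fixed $a,\gamma>0$, then as $p\to\infty$,*
$$M_p(\alpha)\asymp\begin{cases}p^{1/(2\gamma)},&\gamma<1,\\(p\log p)^{1/2},&\gamma=1,\\p^{1/2},&\gamma>1.\end{cases}$$

(ii) *A bound $P(\sup_t|U_N(t)|>\lambda)\le2e^{-\lambda^2/K_\alpha}$, $\lambda>0$, holds for all constants and all uniform sequences with rate $\alpha$ if and only if*
$$\sum_{n:\ \alpha(n)>0}\frac1{\log(1/\alpha(n))}<\infty .$$

(iii) *If $\alpha(n)=e^{-1-an}$, then for all constants and all uniform sequences with rate $\alpha$,*
$$P\Big(\sup_t|U_N(t)|>\lambda\Big)\le2\exp\Big(-\frac{\lambda^2}{K_a\log(2+\lambda)}\Big),\qquad\lambda>0 .$$
*For $C_i\equiv1$ and $\lambda=N^{1/2}/3$, the order $N/\log N$ of the exponent is attained by the sequence of Theorem* 3.2.

PROOF. In (i), $B_p\asymp p^{1/\gamma}$, while $H(p)$ has order $p^{1/\gamma-1}$, $\log p$ and 1 in the three cases.

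The tail bound in (ii) is equivalent to $M_p(\alpha)=O(p^{1/2})$, and hence to $\Gamma_p=O(p)$. This forces $H(\infty)<\infty$. Conversely, $m(x)\le xH(\infty)$ gives $\Gamma_p\le2pH(\infty)$.

The bound in (iii) follows from (i) and Markov's inequality, with $p$ a small multiple of $\lambda^2/\log(2+\lambda)$ for large $\lambda$. The last assertion holds because $U_N(\frac12)>N^{1/2}/3$ on $E_N$. □
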